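# Coupled risk measures under heavy tails: Gaussian approximation at optimal rates and a Müntz criterion for root-$n$ estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necir and Zitikis (2011) obtained a Gaussian approximation for smooth functions of two $L$-functionals whose classical asymptotic variances are infinite. For the usual loss models, their rate and those of later bias-reduced estimators fall short of $n^{-1/2}$ by a power of $n$. We construct an estimator that has a centred Gaussian approximation and an error of smaller order under their second-order condition. For the usual models it loses only a power of $\log n$. More generally, let the tail quantile function have a convergent expansion with unknown, unrelated exponents, the $j$th being at least $b_j$. When $\inf b_j/j>0$, we determine the minimax rate for the standard distortion risk measures and prove the Gaussian approximation at that rate. For arbitrary non-decreasing $b_j$, root-$n$ estimation is possible if and only if $\sum 1/b_j<\infty$.

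## 1. Introduction

A risk measure attaches a number to the distribution function $F$ of a non-negative loss $X$. Many risk measures depend on the quantile function $Q$ through two functionals
$$L_i=\int_0^1H_i\circ Q(s)\,d\Psi_i(s),\qquad i=1,2,$$
where $H_i\ge0$ and $\Psi_i$ are known non-decreasing functions. Necir and Zitikis (2011) call $\Pi=\mathcal H(L_1,L_2)$ a *coupled risk measure*.

It is convenient to move the upper tail to the origin. Put $q_i(u)=H_i\circ Q(1-u)$. Let $\nu_i$ be the image of $d\Psi_i$ under $s\mapsto1-s$, taken to be a finite measure on $(0,1)$, and write $\nu_i(s)=\nu_i((0,s])$. Then $L_i=\int q_i\,d\nu_i$. We work in the following regime, in which $L_i$ is finite but the classical asymptotic variance is not.

**(R)** At zero, $q_i$ and $\nu_i(\cdot)$ are regularly varying with indices $-\gamma_i<0$ and $\beta_i$, and $\kappa_i:=\beta_i-\gamma_i\in(0,1/2)$.

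**Example 1.1.** Let $H(x)=x$. The mean has $\nu(s)=s$, the conditional tail expectation (CTE) at level $p$ has $\nu(s)=\min\{s/(1-p),1\}$, and the proportional hazards transform (PHT) has $\nu(s)=s^\beta$. Relative risk measures use $\mathcal H(x,y)=x/y$. The Zenga ratio couples the CTE with the mean through $\mathcal H(x,y)=1-1/p+y/(px)$.

**Example 1.2.** Let $1-F(x)=x^{-\alpha}\varphi(x^{-s})$ for large $x$, with $\varphi$ analytic at zero and $\varphi(0)>0$. The Lomax, Burr, Fréchet, inverse gamma and absolute Student laws have this form. Inverting $u^{s/\alpha}=y\varphi(y)^{s/\alpha}$, where $y=x^{-s}$, gives a series that converges for small $u$:
$$Q(1-u)=cu^{-1/\alpha}\Big(1+\sum_{j\ge1}d_ju^{j\rho}\Big),\qquad\rho=s/\alpha .$$

For these examples, with $d_1\neq0$ and $\kappa=\min\kappa_i$, the best rate in the main result of Necir and Zitikis (2011, Theorem 3.4) is $n^{-(\kappa+\rho)/(1+2\rho)}$. We obtain a Gaussian approximation at the rate
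$$n^{-1/2}(\log n)^{2(1-2\kappa)/\rho}.$$
We do not need the exponents to be known, or to be multiples of one number. Lower bounds on them suffice, and given only these bounds the rate is optimal.

Section 2 reviews earlier work and defines the estimator. Section 3 contains the main theorem. Section 4 works out the rates and their optimality, and Section 5 contains the proofs.

## 2. Building the estimator

Let $X_1,\dots,X_n$ be independent with distribution $F$. Following the treatment of the mean by Peng (2001), Necir and Zitikis (2011) replace the $k$ largest observations by a fitted Pareto tail. With $t=k/n$, their error is of order $(D_{1,n}+D_{2,n})/\sqrt k$, where, up to asymptotic equivalence,
$$D_{i,n}=(\beta_i/\kappa_i)\,q_i(t)\,\nu_i(t).$$
This error decreases as $k$ grows. The bias limits $k$ through the requirement that $\sqrt k\,A_i(n/k)$ converge, $A_i$ being the second-order auxiliary function.

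Later papers remove the leading bias term; see Deme et al. (2013) for the PHT and Brahimi et al. (2013) for the mean. The latter paper allows $\sqrt k\,|A(n/k)|\to\infty$ but requires $\sqrt k\,A^2(n/k)\to0$. In Example 1.2 its error is therefore of larger order than $n^{-(\kappa+2\rho)/(1+4\rho)}$.

Higher-order corrections have appeared in neighbouring problems. López Ríos and Conduit (2019) regress tails on known powers, and Sasaki and Ura (2022) extrapolate the trimming bias of moments of ratios. The closest work in method is that of Zhou (2026) on confidence sets for the tail index. It removes a fixed number of terms whose exponents are multiples of one unknown parameter, and derives local lower bounds from the Müntz distance formula. Below, the number of terms may grow and every exponent is free.

We use the following regularity condition.

**(S)** Either (a) $\nu_i$ has a density $\psi_i$ that is regularly varying at zero and bounded on each $[u,1)$, $u>0$; or (b) $q_i$ is Lipschitz on each $[u,1)$, $u>0$, and $-uq_i'(u)/q_i(u)\to\gamma_i$ as $u\downarrow0$.

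**Note 2.1.** Case (a) covers Example 1.1 and the first alternative in Theorem 3.4 of Necir and Zitikis (2011), and it needs no continuity of $F$. Case (b) corresponds to their second alternative. The limit in (b) is not listed in their statement, but their proof uses it (see their Lemma 5.1).

We drop the index $i$ when treating one functional. Choose $a>0$ and $0=b_0<b_1\le b_2\le\cdots$. Except in Theorem 4.2, assume that $b_j\ge\rho j$ for some $\rho>0$. Choose integers $m=m_n\ge0$ and real numbers $k=k_n$. Writing $\bar\zeta=\max(\zeta,1)$, put
$$a_j=a+b_j,\qquad R=\exp\Big(2+\frac2\rho+4\sum_{j=0}^m\frac1{\bar a_j}\Big).$$
Unless stated otherwise, $k\to\infty$, $t=k/n\to0$ and $Rt\le1$.

Split the sample into two parts of size $N=\lfloor n/2\rfloor$, and put $\varepsilon_n=(Nt)^{-1/2}\sim\sqrt{2/k}$. Let $\tilde q(u)$ and $\hat q(u)$ be the $\lceil Nu\rceil$th largest values of $H(X_j)$ in the first and second parts. Define
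$$T(s)=\int_{(s,1)}q\,d\nu,\qquad G(x)=\beta\int_x^{1/t}q(ty)y^{\beta-1}dy,\qquad\mu_n(x)=\frac{\nu(tx)}{\nu(t)}-x^\beta .$$
A tilde or hat on $T$ or $G$ denotes the corresponding empirical version. We have the identity
$$L=T(t)+\nu(t)\Big\{G(0)-G(1)+\int_{(0,1]}q(tx)\,d\mu_n(x)\Big\}.\tag{2.1}$$

The first part of the sample supplies exponents. Let $\mathcal M$ consist of all functions $c+\sum_{j=0}^mc_jx^{z_j}$ with $z_j\ge a_j$, and let
$$\|f\|^2=\int_0^R\frac{f^2(x)}{1+x}\,dx.$$
Take $\tilde f\in\mathcal M$ with $\|\tilde G-\tilde f\|\le\inf_{f\in\mathcal M}\|\tilde G-f\|+1/n$, say the first such function in an enumeration of a countable dense set of parameters. Let $\tilde Z$ be its list of exponents.

For a finite list $Y$ of points in $[a,\infty)$, repetitions allowed, put
$$\Phi_Y(z)=\frac{e^z}{1+z}\prod_{\zeta\in Y}e_\zeta(z),\qquad e_\zeta(z)=\frac{1-z/\zeta}{1+z/\bar\zeta}\,e^{2z/\bar\zeta},\qquad R_Y=\exp\Big(1+2\sum_{\zeta\in Y}\frac1{\bar\zeta}\Big).$$
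Then $R_Y^{-z}\Phi_Y(z)$ is a real rational function that vanishes at infinity and has its poles in $(-\infty,-1]$. Partial fractions and the formula $\int_0^1x^{z+p-1}\log^l(1/x)\,dx=l!/(z+p)^{l+1}$ give an explicit function $K_Y$, vanishing outside $(0,R_Y]$, such that
$$\int_0^\infty x^zK_Y(x)\,dx=\Phi_Y(z),\qquad\Re z>-1.\tag{2.2}$$
In particular, $\int K_Yf=f(0)$ whenever $f$ is a constant plus a combination of the powers $x^\zeta$, $\zeta\in Y$.

Let $\uplus$ denote concatenation of lists, and let $K=K_{\tilde Z\uplus\tilde Z}$. Our estimators are
$$\hat L=\hat T(t)+\nu(t)\Big\{\int_0^RK\hat G\,dx-\hat G(1)+\Lambda_n(\tilde f)\Big\},\qquad\hat\Pi=\mathcal H(\hat L_1,\hat L_2),\tag{2.3}$$
where
$$\Lambda_n(f)=-\frac1\beta\int_{(0,1]}x^{1-\beta}f'(x)\,d\mu_n(x).$$
In Example 1.1, $\Lambda_n$ vanishes for small $t$. Listing each fitted exponent twice makes $\hat L$ insensitive to errors in $\tilde Z$.

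**Note 2.2.** Several ingredients are classical. Extrapolation with unknown exponents goes back to Aitken and to Shanks (1955). Products such as $\Phi_Y$ belong to the theory of Müntz spaces (Borwein and Erdélyi, 1995). Correcting a pilot fit on an independent subsample is a standard semiparametric device (Bickel, 1982). The constants in $R$ were chosen to simplify the proofs, and we make no claim about small samples.

## 3. Deriving the Gaussian approximation

We begin with the trimmed statistics. For their Gaussian behaviour in the case of sums, see Csörgő, Horváth and Mason (1986). All approximations hold on a suitable probability space, and $c,C$ denote positive constants that may change from line to line. Fix $\theta$ with $0<2\theta<\min(\kappa,1/2-\kappa)$ and write $\langle x\rangle=x^\theta+x^{-\theta}$.

**Lemma 3.1.** *Assume (R) and (S). Put $E_n(x)=\{\hat T(tx)-T(tx)\}/(\varepsilon_nD_n)$, with $E_n(x)=0$ for $tx\ge1$. Then*
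$$\sup_{x>0}\frac{|E_n(x)|}{x^{\kappa-1/2}\langle x\rangle^2}=O_{\mathbf P}(1),\qquad\text{and hence}\quad\|E_n\|=O_{\mathbf P}(1).\tag{3.1}$$
*There are standard Wiener processes $W_n$, independent of the first part of the sample and common to all $q$ and $\nu$, such that*
$$\xi_n(x)=\gamma\kappa\int_x^\infty y^{\kappa-2}W_n(y)\,dy$$
*satisfies $E_n(x)-\xi_n(x)=o_{\mathbf P}(1)$ for each $x>0$, and $\|E_n-\xi_n\|=o_{\mathbf P}(1)$.*

The next lemma allows $m$ to grow. Put $\|J\|_*^2=\int_0^\infty J^2(x)(1+x)\,dx$, so that $|\int_0^RJf|\le\|J\|_*\|f\|$. Call $Y$ *sparse* if it has at most $3(1+x/\rho)$ entries in $(0,x]$ for every $x$.

**Lemma 3.2.** *(i) For every $Y$ and $-1/2\le\Re z\le0$, both $|(1+z)\Phi_Y(z)|$ and $\|K_Y\|_*$ are at most $C\exp(C\sum_{\zeta\in Y}\zeta^{-3})$, with $C$ depending only on $a$. In particular, they are bounded over sparse lists.*

*The following statements hold uniformly over sparse lists.*

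*(ii) If $z$ lies in a fixed compact subset of $\{\Re z>-1\}$ and $\operatorname{dist}(z,Y)\ge\delta>0$, then $|\Phi_Y(z)|\ge c_\delta>0$.*

*(iii) For each $\epsilon>0$ there are $M$ and $\delta>0$ such that $\|K_Y-K_{Y'}\|_*\le\epsilon$ whenever $Y'$ is obtained from $Y$ by moving entries by at most $\delta$ and by adding or deleting entries larger than $M$.*

*(iv) If $R_Y\le R$ and $f$ is a constant plus a combination of $x^\zeta$, $\zeta\in Y$, then*
$$|xf'(x)|+|x^2f''(x)|\le Cx^{a/2}\|f\|,\qquad0<x\le1.$$

In place of a second-order condition, we measure how well the tail is approximated by a sum of powers. Let $p_n(x)=\sum_{j=0}^rc_jx^{\lambda_j}$ be deterministic, with $r\le m$ and distinct $\lambda_j\ge a_j$. All of $r$, $c_j$ and $\lambda_j$ may depend on $n$ and $F$. For a fixed $\eta>0$, put
$$\Delta_n=\sqrt k\sup_{0<x<R}(x^\eta+x^{-\eta})\Big|\frac{x^\beta q(tx)}{q(t)}-p_n(x)\Big|.$$
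For the Gaussian approximation we also ask that the low-order terms of $p_n$ be detectable.

**(I)** For every $M$,
$$\liminf_{n\to\infty}\min\{|\lambda_j-\lambda_l|:l\ne j,\ \lambda_j\le M\}>0,\qquad\sqrt k\min\{|c_j|:\lambda_j\le M\}\to\infty,$$
where the minimum of the empty set is $+\infty$.

**Theorem 3.1.** *Assume (R), (S) and $\Delta_n=O(1)$. Then $\hat L-L=O_{\mathbf P}(\varepsilon_nD_n)$. If (I) also holds, then*
$$\frac{\hat L-L}{\varepsilon_nD_n}=\int_0^\infty V\,dW_n+O_{\mathbf P}(\Delta_n)+o_{\mathbf P}(1),$$
*where*
$$V(v)=\frac{\gamma\kappa}{1-\kappa}\int_0^RK(x)(x\vee v)^{\kappa-1}dx .$$
*The function $V$ is independent of $W_n$, and $c\le\int_0^\infty V^2\le C$.*

Let $\mathcal H$ have partial derivatives near $(L_1,L_2)$ that are continuous at that point, with values $\mathcal H_1,\mathcal H_2$ there. Put
$$V_\Pi=\frac{\mathcal H_1D_{1,n}V_1+\mathcal H_2D_{2,n}V_2}{D_{1,n}+D_{2,n}},\qquad v_n^2=\int_0^\infty V_\Pi^2 .$$
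Let $\hat s_n$ be the plug-in version of $\varepsilon_n(D_{1,n}+D_{2,n})v_n$. It uses $\hat L_i$, $\hat q_i(t)$, $\hat\gamma_i=\log_2\{\hat q_i(t)/\hat q_i(2t)\}$ and $\hat\kappa_i=\beta_i-\hat\gamma_i$, and it is set to $1$ when undefined. We can now state our main theorem.

**Theorem 3.2.** *For $i=1,2$, assume (R), (S), (I) and $\Delta_{i,n}\to0$. Then*
$$\frac{\hat\Pi-\Pi}{\varepsilon_n(D_{1,n}+D_{2,n})}=\int_0^\infty V_\Pi\,dW_n+o_{\mathbf P}(1).$$
*Given the first part of the sample, the leading term has the law $\mathcal N(0,v_n^2)$, and $v_n\le C$. If $1/v_n=O_{\mathbf P}(1)$, then*
$$(\hat\Pi-\Pi)/\hat s_n\to_d\mathcal N(0,1).$$

**Note 3.1.** The condition on $v_n$ excludes a degenerate leading term. It holds if $\kappa_1<\kappa_2$ and $\mathcal H_1\ne0$, as for the relative PHT, because then $D_{2,n}=o(D_{1,n})$. For the relative CTE and the Zenga ratio we have $V_1=V_2$ and, for small $t$, $D_{1,n}=D_{2,n}/(1-p)$. The condition then reduces to $\int_0^pQ>0$.

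## 4. Rates of convergence: examples and optimality

Conditions (R) and (S) are in force in this section. For a coupled measure, $\kappa=\min(\kappa_1,\kappa_2)$. We take $a\le\kappa$.

### The second-order setting

Necir and Zitikis (2011) assume that, for some $\omega_i\le0$ and a function $A_i$ of eventually constant sign that tends to zero,
$$\lim_{t\downarrow0}\frac{q_i(tx)/q_i(t)-x^{-\gamma_i}}{A_i(1/t)}=x^{-\gamma_i}\frac{x^{-\omega_i}-1}{\omega_i},\qquad x>0.\tag{4.1}$$
We interpret the case $\omega_i=0$ by continuity. Every rate admitted by their theorem can be improved without a further tail expansion.

**Corollary 4.1.** *Assume (4.1). Let $k_0\to\infty$ and $k_0/n\to0$, and let $\sqrt{k_0}A_i(n/k_0)$ have finite limits. Take $m=1$ and $a+b_1<\kappa$. There is a sequence $M_n\to\infty$, depending on $F$ and $k_0$, such that Theorem 3.2 applies whenever $k/k_0\to\infty$ and $k\le M_nk_0$. The error scale $\varepsilon_n(D_{1,n}+D_{2,n})$ is then of smaller order than at $k_0$.*

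### Finite expansions

In the expansions below, the coefficients $d_j\ne0$ and the exponents $0<\rho_1<\rho_2<\cdots$ are unknown and may depend on $i$. We require $\rho_j\ge b_j$.

**Corollary 4.2.** *Suppose that, for $i=1,2$,*
$$q_i(u)=c_iu^{-\gamma_i}\Big(1+\sum_{j=1}^rd_ju^{\rho_j}+o(u^\tau)\Big),\qquad\rho_r<\tau.$$
*With fixed $m\ge r$ and $k=n^{2\tau/(1+2\tau)}$, Theorem 3.2 applies with an error scale of order $n^{-(\kappa+\tau)/(1+2\tau)}$.*

### Convergent expansions

Suppose now that, for some $u_0\in(0,1)$ and a finite or infinite series,
$$q_i(u)=c_iu^{-\gamma_i}\Big(1+\sum_{j\ge1}d_ju^{\rho_j}\Big)\quad(0<u\le u_0),\qquad\sum_j|d_j|u_0^{\rho_j}<\infty.\tag{4.2}$$
Put
$$m=\lfloor\log n\rfloor,\qquad S_n=\sum_{j=1}^m\frac1{b_j},\qquad t_n^*=\frac{u_0}{R}\,n^{-1/b_{m+1}}.$$
Since $b_j\ge\rho j$, we have $t_n^*\asymp e^{-4S_n}$.

**Corollary 4.3.** *Under (4.2), Theorem 3.2 applies whenever $t\le t_n^*$, $t\to0$ and $\log(1/t)=o(\log n)$. If $\sum1/b_j=\infty$, the choice $t=t_n^*$ is allowed and gives*
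$$\varepsilon_n(D_{1,n}+D_{2,n})\asymp n^{-1/2}\exp\{2(1-2\kappa)S_n\}.$$

Taking $b_j=\rho j$ gives the rate announced in Section 1. For the mean with $\gamma=4/5$, the comparison is as follows.

| Model | Necir and Zitikis (2011), at best | Brahimi et al. (2013), slower than | Corollary 4.3 |
|---|---|---|---|
| Fréchet, $\rho=1$ | $n^{-2/5}$ | $n^{-11/25}$ | $n^{-1/2}(\log n)^{6/5}$ |
| Burr, $\rho=1/4$ | $n^{-3/10}$ | $n^{-7/20}$ | $n^{-1/2}(\log n)^{24/5}$ |

When $\sum1/b_j<\infty$, the fraction $t$ can stay fixed. Call $\nu$ a *power weight* if it has a density $\psi$ that is a positive multiple of $u^{\beta-1}$ on $(0,u_0]$ and is bounded elsewhere. All weights in Example 1.1 qualify for small $u_0$.

**Theorem 4.1.** *Assume (4.2) and $\sum1/b_j<\infty$. Let each $\nu_i$ be a power weight whose density is continuous $|dq_i|$-almost everywhere. Fix $0<t\le\inf_nt_n^*$, and put $\phi_i(u)=\int_0^{u/t}K_i$. There are Brownian bridges $B_N$, independent of the first part of the sample, such that*
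$$\sqrt N(\hat\Pi-\Pi)=\sum_{i=1}^2\mathcal H_i\int_0^1\phi_i\psi_iB_N\,|dq_i|+o_{\mathbf P}(1).$$
*The conditional variance of each integral is bounded away from zero and infinity.*

### Optimality

Let $H(x)=x$, let $\nu$ be a power weight, and let $0<b_1\le b_2\le\cdots$ be arbitrary. If $\inf b_j/j=0$, set $\rho=1$ in the definition of $R$. Let $\mathcal F_b$ consist of the distributions satisfying (4.2) with leading constant $1$, a given $\gamma$, and $\sum|d_j|u_0^{\rho_j}\le1/2$. Use $\hat L$ with $t=t_n^*$, setting $\hat L=0$ if $nt_n^*<1$.

**Theorem 4.2.** *There are $c,\theta_1,\theta_2>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check L}\ \sup_{F\in\mathcal F_b}\mathbf P_F\big(|\check L-L|\ge cn^{-1/2}e^{\theta_1S_n}\big)\ge\tfrac14,$$
*the infimum being over all estimators, and*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_b}\mathbf P_F\big(|\hat L-L|>Mn^{-1/2}e^{\theta_2S_n}\big)=0.$$
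*If $\inf b_j/j>0$, one may take $\theta_1=\theta_2=2(1-2\kappa)$.*

Thus the minimax rate is $n^{-1/2}$ exactly when $\sum1/b_j<\infty$, and it is $n^{-1/2+o(1)}$ exactly when $b_j\to\infty$. The lower bound applies even to estimators that know $\gamma$, which $\hat L$ does not use. When $\inf b_j/j=0$, we do not determine the best constant in the exponent.

## 5. Proofs

**Proof of Lemma 3.1.** Set $q(u)=q(1-)$ for $u\ge1$, and let $d(s)=(1+q(s))\nu(s)$. This function is regularly varying with index $\kappa$ and is bounded away from zero and infinity on compact subsets of $(0,1]$. Potter's bounds give $d(tx)\le CD_nx^\kappa\langle x\rangle$ whenever $tx\le1$.

*Step 1: two deterministic estimates.* For fixed $M$, all $0\le h\le M$ and all $0<s\le1$,
$$\int_{(s/2,s]}\{q(ue^{-h})-q(ue^h)\}\,d\nu(u)\le C_Mh\,d(s).\tag{5.1}$$
In case (b) this follows from $|uq'(u)|\le C(1+q(u))$. In case (a), $\psi(u)\le C\nu(s)/u$ on $(s/2,s]$. By a change of variables, the same integrand has integral at most $2hq(se^{-M}/2)$ against $du/u$, and (5.1) follows.

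Next, for fixed $0<x<y$ and as $t,h\to0$,
$$\int_{(tx,ty]}\{q(ue^{-h})-q(u)\}\,d\nu(u)=hD_n\{\gamma(y^\kappa-x^\kappa)+o(1)\}.\tag{5.2}$$
In case (b) the integrand is $\gamma hq(u)(1+o(1))$ uniformly, and $\int_{(tx,ty]}q\,d\nu\sim D_n(y^\kappa-x^\kappa)$. In case (a) the integrand has constant sign, so we may replace $\psi(u)$ by $\beta\nu(t)t^{-\beta}u^{\beta-1}$. It remains to note that
$$e^{\beta h}\int_{txe^{-h}}^{tye^{-h}}q(u)u^{\beta-1}du-\int_{tx}^{ty}q(u)u^{\beta-1}du=hq(t)t^\beta\Big\{\Big(\frac\beta\kappa-1\Big)(y^\kappa-x^\kappa)+o(1)\Big\}.$$

*Step 2: the bound (3.1).* Write $\hat q(u)=q(U_N(u))$, where $U_N$ is a uniform empirical quantile function, and put $h_N(u)=\log\{u/U_N(u)\}$. We claim that
$$\sup_{1/N\le u<1}|h_N(u)|=O_{\mathbf P}(1),\qquad\sup_{1/N\le u<1}\frac{\sqrt{Nu}\,|h_N(u)|}{\langle u/t\rangle}=O_{\mathbf P}(1).\tag{5.3}$$
Represent the uniform order statistics as $\Gamma_j/\Gamma_{N+1}$, with $\Gamma_j$ the partial sums of standard exponential variables. For $j=\lceil Nu\rceil$,
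$$h_N(u)=\log(Nu/j)-\log(\Gamma_j/j)+\log(\Gamma_{N+1}/N).$$
Almost surely, $\Gamma_j/j$ is bounded away from zero and infinity, which gives the first claim. The weights $w_j=\sqrt j\,\langle j/(Nt)\rangle$ increase, and $\sum w_j^{-2}\le C$. The Hájek–Rényi inequality gives $\mathbf P(\sup_j|\Gamma_j-j|/w_j>M)\le C/M^2$, and the second claim follows.

For $s\ge2/N$, relations (5.1) and (5.3) yield, uniformly in $s$,
$$\int_{(s/2,s]}|\hat q-q|\,d\nu\le O_{\mathbf P}(1)(Ns)^{-1/2}\langle s/t\rangle\,d(s).$$
The same holds for $s<2/N$. Indeed, $1/\{NU_N(1/N)\}=O_{\mathbf P}(1)$, so the left side is then at most $O_{\mathbf P}(1)d(s)$.

The right side is at most $O_{\mathbf P}(1)\varepsilon_nD_n(s/t)^{\kappa-1/2}\langle s/t\rangle^2$. Summing over $s=2^{-l}>tx$ proves the first part of (3.1). The second follows because $x^{2\kappa-1}\langle x\rangle^4/(1+x)$ is integrable on $(0,\infty)$.

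*Step 3: approximation.* By Theorem 2.1 of Csörgő, Csörgő, Horváth and Mason (1986), there are Brownian bridges with
$$\sup_{1/N\le u\le1-1/N}\frac{N^{1/4}\,|\sqrt N(u-U_N(u))-B_N(u)|}{\{u(1-u)\}^{1/4}}=O_{\mathbf P}(1).$$
Construct them independently of the first part of the sample. Write $B_N(u)=w(u)-uw(1)$ for a Wiener process $w$ on $[0,\infty)$, and set $W_n(y)=t^{-1/2}w(ty)$. Then $h_N(ty)/\varepsilon_n=W_n(y)/y+o_{\mathbf P}(1)$ uniformly on compact subsets of $(0,\infty)$.

Partition $(x,M]$ into short intervals. On each, bound $h_N(t\,\cdot)$ by its infimum and supremum, and use the monotonicity of $q$ and (5.2). Letting first $n\to\infty$ and then the mesh tend to zero gives
$$E_n(x)-E_n(M)=\xi_n(x)-\xi_n(M)+o_{\mathbf P}(1).$$
By (3.1) and $\mathbf E\xi_n^2(M)=CM^{2\kappa-1}$, we may let $M\to\infty$. This proves the pointwise statement.

On the event that the supremum in (3.1) is at most $M$, the variables $(E_n(x)-\xi_n(x))^2$ are uniformly integrable for each $x$. Their expectations on this event are at most $C_Mx^{2\kappa-1}\langle x\rangle^4$. Dominated convergence proves the statement in norm. ∎

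**Proof of Lemma 3.2.** (i) Let $\Re z=-\sigma\in[-1/2,0]$. For $\zeta\ge1$,
$$|e_\zeta(z)|\le\frac{\zeta+\sigma}{\zeta-\sigma}\,e^{-2\sigma/\zeta}\le\exp(C\zeta^{-3}).$$
For $a\le\zeta<1$ we have $|e_\zeta(z)|\le2+1/a$. This bounds $\Phi_Y$. The bound on $K_Y$ follows from the Mellin–Plancherel identity
$$\|K_Y\|_*^2=\frac1{2\pi}\int_{\mathbb R}\big\{|\Phi_Y(iy)|^2+|\Phi_Y(-\tfrac12+iy)|^2\big\}\,dy.\tag{5.4}$$

(ii), (iii) If $\zeta\ge\max(1,2|z|)$, then $|\log e_\zeta(z)|\le|z/\zeta|^3$. For sparse $Y$ and large $M$, therefore,
$$\prod_{\zeta>M}e_\zeta(z)=1+O(M^{-2})$$
uniformly on compact sets, and the same holds for any subproduct. The number of remaining factors is bounded in terms of $M$. Each is continuous in $(\zeta,z)$ and vanishes only at $z=\zeta$. This proves (ii). It also makes $\Phi_Y-\Phi_{Y'}$ uniformly small on bounded parts of the two lines in (5.4). Part (i) controls the rest of those lines, and (iii) follows.

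(iv) Let $\mathcal C$ be the positively oriented boundary of $\{w:\Re w\ge a/2,\ |\Im w|\le\Re w\}$. For $\zeta\ge1$ and $w=\zeta s(1\pm i)$ with $s\ge0$, direct differentiation gives
$$\frac d{ds}\log|e_\zeta(w)|=\frac{4s^2+8s^4}{1+4s^4}\ge0.$$
Hence $|e_\zeta|\ge1$ on the two rays of $\mathcal C$. The boundedly many factors with $\zeta<1$ are bounded below there, because $|1-w/\zeta|\ge c(1+|w|)$. Using (ii) on the vertical segment, we get
$$|\Phi_Y(w)|\ge ce^{\Re w}/|1+w|,\qquad w\in\mathcal C.$$

Fix $x\in(0,1]$ and $l\in\{1,2\}$. Let $\Sigma(z)$ be the sum of the principal parts of $z^{l-1}x^z/\Phi_Y(z)$ at the points of $Y$, and put $\Theta(z)=z\Phi_Y(z)\Sigma(z)$. Then $\Theta(0)=0$ and $\Theta(\zeta)=\zeta^lx^\zeta$ for $\zeta\in Y$.

The function $R_Y^{-z}\Theta(z)$ is rational, vanishes at infinity and has its poles in $(-\infty,-1]$. Thus $\Theta$ is the transform, in the sense of (2.2), of a function $J$ on $(0,R_Y]$, and $\int Jf=(x\,d/dx)^lf(x)$.

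For $\Re z\le0$, the residue theorem gives
$$\Sigma(z)=\frac1{2\pi i}\int_{\mathcal C}\frac{w^{l-1}x^w}{\Phi_Y(w)(z-w)}\,dw.$$
The contour may be closed at infinity because the integrand is $(x/R_Y)^w$ times a rational function, and $x/R_Y\le1/e$. Since $|z/(z-w)|\le\sqrt2$ on $\mathcal C$, we obtain $|\Theta(z)|\le Cx^{a/2}|\Phi_Y(z)|$. Identity (5.4), applied to $J$, gives $\|J\|_*\le Cx^{a/2}$. ∎

**Proof of Theorem 3.1.** Apply Lemma 3.1 to $\nu$ and to the measure $d(u^\beta)$, which satisfies (S)(a). The second application concerns
$$E_n^\circ=\nu(t)(\hat G-G)/(\varepsilon_nD_n)$$
and has the same approximating process $\xi_n$. Applied to the first part of the sample, it also gives $\|\tilde G-G\|=O_{\mathbf P}(\varepsilon_nq(t))$.

Let $Z=(\lambda_0,\dots,\lambda_r)$ and
$$f^*(x)=G(R)+\beta q(t)\int_x^Rp_n(y)\frac{dy}y,\qquad g=\tilde f-f^*.$$
Then $f^*\in\mathcal M$ and
$$|G(x)-f^*(x)|\le C\Delta_n\varepsilon_nq(t)\min(1,x^{-\eta}),\qquad0\le x\le R.\tag{5.5}$$
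The definition of $\tilde f$ gives
$$\|g\|\le2\|\tilde G-f^*\|+1/n=O_{\mathbf P}(\varepsilon_nq(t)).\tag{5.6}$$
Subtract (2.1) from (2.3) and use $\int K\tilde f=\tilde f(0)$. This gives
$$\frac{\hat L-L}{\varepsilon_nD_n}=\Big\{E_n(1)-E_n^\circ(1)+\int KE_n^\circ\Big\}+\frac\kappa\beta\,\frac{I_1+I_2+I_3}{\varepsilon_nq(t)},\tag{5.7}$$
where
$$I_1=\int K(G-f^*)+f^*(0)-G(0)+\Lambda_n(f^*)-\int_{(0,1]}q(tx)\,d\mu_n(x),$$
$$I_2=\Lambda_n(g),\qquad I_3=g(0)-\int Kg.$$

*The term in braces.* It is $O_{\mathbf P}(1)$ by (3.1) and Lemma 3.2(i). By Lemma 3.1 it equals $\int K\xi_n+o_{\mathbf P}(1)$. Since
$$\xi_n(x)=\frac{\gamma\kappa}{1-\kappa}\int_0^\infty(x\vee v)^{\kappa-1}dW_n(v),$$
the stochastic Fubini theorem gives $\int K\xi_n=\int V\,dW_n$.

*The term $I_1$.* Potter's bounds give $\int_{(0,1]}x^{\eta-\beta}|d\mu_n|\le C$. With (5.5) and the definition of $\Delta_n$, this shows that $|I_1|\le C\Delta_n\varepsilon_nq(t)$.

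*The term $I_2$.* We have $\mu_n(1)=0$, $|\mu_n(x)|\le Cx^{\beta-a/4}$ on $(0,1]$, and $\mu_n\to0$ pointwise. Integrate by parts and use Lemma 3.2(iv) with $Y=\tilde Z\uplus Z$:
$$|I_2|\le C\|g\|\int_0^1|\mu_n(x)|x^{a/2-\beta-1}dx=o(1)\|g\|.$$

*The term $I_3$.* If $Y'$ contains every point of $\tilde Z$ and of $Z$, and $R_{Y'}\le R$, then
$$I_3=\int(K_{Y'}-K)g.\tag{5.8}$$
The choice $Y'=\tilde Z\uplus Z$ gives $|I_3|\le C\|g\|$. The first assertion of the theorem is proved.

Now assume (I). Fix a large $M$ and then a small $\delta$, less than half the separation in (I). Suppose that some $\lambda_j\le M$ is farther than $\delta$ from $\tilde Z$. For $Y=\tilde Z\uplus(Z\setminus\{\lambda_j\})$, formula (2.2) gives
$$\Big|\int K_Yg-g(0)\Big|=\frac{\beta q(t)|c_j|}{\lambda_j}\,|\Phi_Y(\lambda_j)|.$$
The left side is at most $C\|g\|$, because $g(0)=\int K_{\tilde Z\uplus Z}\,g$. Lemma 3.2(ii) then forces $|c_j|\le C\|g\|/q(t)$. By (5.6) and (I), this event has probability tending to zero. Hence, with probability tending to one, the points $\lambda_j\le M$ can be matched with distinct entries of $\tilde Z$ within distance $\delta$.

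On that event, let $Z'$ consist of $Z$ and the unmatched entries of $\tilde Z$ that do not exceed $M$. Put $Y'=\tilde Z\uplus Z'$. This list is sparse and arises from $\tilde Z\uplus\tilde Z$ by the operations in Lemma 3.2(iii).

To check that $R_{Y'}\le R$, split $\sum_{\zeta\in Z'}1/\bar\zeta$ into three parts.

- The entries not exceeding $M$ contribute at most $\sum_{j\le m,\ a_j\le M+1}1/\bar a_j+\delta(1+M/\rho)$.
- Each $\lambda_j>M$ with $a_j>M+1$ contributes at most $1/\bar a_j$.
- There are at most $1+(M+1)/\rho$ other entries, and each contributes at most $1/M$.

For large $M$ and small $\delta$, the total is at most $\sum_{j\le m}1/\bar a_j+1/\rho+1/2$. Thus $R_{Y'}\le R$. By (5.8) and Lemma 3.2(iii), $\mathbf P(|I_3|\le\epsilon\|g\|)\to1$ for every $\epsilon>0$. This proves the expansion.

*The variance.* For $\Re s=1/2$,
$$\int_0^\infty v^{s-1}V(v)\,dv=\frac{\gamma\kappa\,\Phi_{\tilde Z\uplus\tilde Z}(s+\kappa-1)}{s(1-\kappa-s)}.$$
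Plancherel's identity and Lemma 3.2(i), (ii) give $c\le\int V^2\le C$. ∎

**Proof of Theorem 3.2.** The same $W_n$ serves both coordinates, and $\varepsilon_nD_{i,n}\to0$. The expansion therefore follows from Theorem 3.1 and the differentiability of $\mathcal H$.

Regular variation and $U_N(jt)/(jt)\to_{\mathbf P}1$, $j=1,2$, give $\hat q_i(t)/q_i(t)\to_{\mathbf P}1$ and $\hat\gamma_i\to_{\mathbf P}\gamma_i$. The map $\kappa\mapsto(x\vee v)^{\kappa-1}$ is continuous from $(0,1/2)$ into $L^2(dv\,dx/(1+x))$. Since $\|K_i\|_*\le C$, the plug-in version of $V_i$ differs from $V_i$ by $o_{\mathbf P}(1)$ in $L^2$. Consequently,
$$\frac{\hat s_n}{\varepsilon_n(D_{1,n}+D_{2,n})}=v_n+o_{\mathbf P}(1).$$
On $\{v_n>0\}$, the variable $v_n^{-1}\int V_\Pi\,dW_n$ is conditionally standard normal, which completes the proof. ∎

**Proof of Corollary 4.1.** Here $R$ is fixed; take $\eta=\kappa/2$. By Theorems 2.3.3 and 2.3.9 of de Haan and Ferreira (2006), $|A|$ is regularly varying with index $\omega$. Moreover, after $A$ is replaced by an asymptotically equivalent function,
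$$\sup_{0<x\le R}x^{-\eta}\Big|\frac{x^\beta q(tx)}{q(t)}-x^\kappa\Big\{1+A(1/t)\frac{x^{-\omega}-1}\omega\Big\}\Big|=o(|A(1/t)|).$$
Choose $p_n$ according to the limit of $\sqrt{k_0}A(n/k_0)$.

- If the limit is zero, take $p_n(x)=x^\kappa$.
- If it is non-zero and $\omega=0$, take $p_n(x)=x^{\kappa-A(1/t)}$. This adds $O(A^2(1/t))$ to the last display.
- If it is non-zero and $\omega<0$, take the two-term function in the display.

In every case $\Delta_n\to0$ uniformly over $k_0\le k\le Mk_0$, for each fixed $M$. A diagonal argument gives one sequence $M_n\to\infty$ that works for both coordinates and satisfies $M_nk_0/n\to0$.

Condition (I) is immediate in the first two cases. In the third, Potter's bounds give $\sqrt k|A(n/k)|\ge c\sqrt{k/k_0}\to\infty$. Finally, $t^{-1/2}q(t)\nu(t)$ is regularly varying with negative index, so the error scale at $k$ is negligible compared with that at $k_0$. ∎

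**Proof of Corollaries 4.2 and 4.3.** Take $\eta=\kappa$ and
$$p_n(x)=\frac{ct^{-\gamma}}{q(t)}\,x^\kappa\Big(1+\sum_{j\le m}d_jt^{\rho_j}x^{\rho_j}\Big),$$
where $c$ is the leading constant of the expansion and the sum runs over the terms present. In both cases $\sqrt k\,t^{\rho_j}\to\infty$ for each $j$, so (I) holds.

In Corollary 4.2, $\Delta_n=o(\sqrt k\,t^\tau)=o(1)$. In Corollary 4.3, the omitted terms sum in absolute value to at most $C/n$ for $u\le Rt$. Since $1\le k\le n/R$,
$$\Delta_n\le C\sqrt k\,R^{2\kappa}/n\le Cn^{-1/2}R^{2\kappa-1/2}\to0.\tag{5.9}$$
The rates follow from $\varepsilon_nD_n\asymp n^{-1/2}t^{\kappa-1/2}$. ∎

**Proof of Theorem 4.1.** The proofs of (3.1) and (5.9), and the treatment of $I_1$ and $I_3$, did not use $t\to0$. Also $I_2=0$ for a power weight. For $x\le R$ we have $\nu(t)\{G(x)-G(1)\}=T(tx)-T(t)$, and likewise for the empirical versions. Since $\int K=1$, relation (5.7) becomes
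$$\hat L-L=\int K(x)\{\hat T(tx)-T(tx)\}\,dx+o_{\mathbf P}(n^{-1/2}).$$

Let $\mathbb F_N$ be the uniform empirical distribution function. Choose $B_N$ with $\sup_u|\sqrt N(\mathbb F_N(u)-u)-B_N(u)|=o_{\mathbf P}(1)$. For $0<s<u_0$, Fubini's theorem gives
$$\hat T(s)-T(s)=\int_0^1\big\{\nu((s,\mathbb F_N(u)])-\nu((s,u])\big\}\,|dq(u)|.$$
With probability tending to one, the integrand vanishes for $u<s/2$. The map $u\mapsto\nu((s,u])$ is Lipschitz and differentiable $|dq|$-almost everywhere. Hence
$$\sqrt N\{\hat T(s)-T(s)\}=\int_s^1\psi B_N\,|dq|+o_{\mathbf P}(1).$$
The variance of this integral is at most $Cs^{2\kappa-1}$. As in Step 3 above, (3.1) upgrades the approximation to one in the norm $\|\cdot\|$. Integration against $K$ and the delta method give the stated expansion.

The conditional variance equals $\operatorname{Var}\int_U^1\phi\psi\,|dq|$, with $U$ uniform, and it is continuous in $K$ for $\|\cdot\|_*$. By Lemma 3.2(iii), the possible kernels form a relatively compact set. Every element of its closure is supported in $(0,u_0/t]$ and has integral one.

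For such a kernel, zero variance would force $\phi=0$ on $(0,u_0)$, because $q$ is analytic and non-constant there. This contradicts $\phi(u_0)=1$. Compactness gives the two variance bounds. ∎

**Proof of Theorem 4.2.** *Upper bound.* On $\mathcal F_b$ we have $1+q(u)\asymp u^{-\gamma}$ uniformly. The constants in (5.1), (3.1), (5.5), (5.6) and (5.9) are therefore uniform in $F$, and none of these bounds needs $t\to0$. Also $I_2=0$. For $k\ge1$, relations (5.7) and (5.8) give
$$|\hat L-L|\le O_{\mathbf P}(1)\big(1+\|K\|_*+\|K_{\tilde Z\uplus Z}\|_*\big)\,n^{-1/2}t^{\kappa-1/2}$$
uniformly over $\mathcal F_b$.

If $\inf b_j/j>0$, the kernel norms are bounded and $t\asymp e^{-4S_n}$, so $\theta_2=2(1-2\kappa)$ works. In general, Lemma 3.2(i) bounds the norms by $Ce^{CS_n}$. Moreover, $t\ge ce^{-6S_n}$, because $(\log n)/b_{m+1}\le2S_n$. If $k<1$, then $e^{6S_n}\ge cn$, and the bound is trivial because $L$ is bounded on $\mathcal F_b$.

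*Reduction of the lower bound.* We use Le Cam's two-point method; compare Hall and Welsh (1984) for the tail index. Let $\varphi_0,\varphi_1$ be smooth on $(0,1]$, with $\varphi_0(1)=\varphi_1(1)$, and let
$$\max_{j=0,1}\ \sup_u\big(|\varphi_j|+|u\varphi_j'|+|u^2\varphi_j''|\big)\tag{5.10}$$
be small. Then $\chi_j(y)=\gamma y+\log(1+\varphi_j(e^{-y}))$ satisfies $\chi_j'\ge\gamma/2$ and $|\chi_j''|\le C$. In particular, $u^{-\gamma}(1+\varphi_j(u))$ is the tail quantile function of a distribution $F_j$.

Put $\varphi=\varphi_1-\varphi_0$ and $\sigma=\chi_0^{-1}\circ\chi_1$. With $u=e^{-y}$, the mean value theorem gives
$$|\sigma(y)-y|\le C|\varphi(u)|,\qquad|\sigma'(y)-1|\le C(|\varphi(u)|+|u\varphi'(u)|).$$
Hence the bijection $\vartheta(u)=e^{-\sigma(-\log u)}$ of $(0,1]$ satisfies $|\vartheta'-1|\le C(|\varphi|+|u\varphi'|)$. The squared Hellinger distance between $F_0$ and $F_1$ equals that between the laws of $U$ and $\vartheta(U)$, which is
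$$\int_0^1(1-\sqrt{\vartheta'})^2du\le C\int_0^1(\varphi^2+u^2\varphi'^2)\,du\le C\|(u\varphi)'\|_2^2.$$
The last step is Hardy's inequality in $L^2(0,1)$.

If $\|(u\varphi)'\|_2\le\epsilon n^{-1/2}$ with $\epsilon$ small, the two $n$-fold product laws are within total variation distance $1/2$. Under one of them, any estimator then errs by at least $\frac12|\int u^{-\gamma}\varphi\,d\nu|$ with probability at least $1/4$.

If $\sum1/b_j<\infty$, take $\varphi_0=0$ and let $\varphi_1$ be a small multiple of $n^{-1/2}u^{b_2}(1-u)$. This proves the lower bound in that case. From now on, $S_n\to\infty$.

*Construction.* Let $J_0=\lfloor c_0\log n\rfloor$ with $c_0$ small, and let $J$ be the number of indices $1\le j\le J_0$ with $b_j\le\log n$. Put
$$\lambda_l=b_{\lceil l/2\rceil}e^{l/J_0}\quad(1\le l\le2J),\qquad\mathcal V=\operatorname{span}\{u^{\lambda_l}\}\subset L^2(0,1).$$
The Müntz distance formula (Borwein and Erdélyi, 1995, Section 4.2) states that, for $w>-1/2$,
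$$\operatorname{dist}^2(u^w,\mathcal V)=\frac1{1+2w}\prod_l\Big(\frac{\lambda_l-w}{\lambda_l+w+1}\Big)^2.\tag{5.11}$$
Thus the squared norm on $\mathcal V$ of the functional $\pi\mapsto\int_0^1u^w\pi(u)\,du$ is $(1+2w)^{-1}$ minus the right side of (5.11). Expanding in an orthonormal basis shows that this squared norm is rational in $w$. The identity therefore persists at $w=\kappa-1$, where the squared norm equals
$$\frac{P^2-1}{1-2\kappa},\qquad P=\prod_l\Big(1+\frac{1-2\kappa}{\lambda_l+\kappa}\Big).$$

The indices $J<j\le J_0$ contribute at most $c_0$ to $\sum1/b_j$. By monotonicity, $\sum_{j=1}^{J_0}1/b_j\ge(J_0/m)S_n$. Hence $P\ge ce^{\theta_1S_n}$ for some $\theta_1>0$.

If $b_j\ge\rho j$, then the three sums $\sum_l\lambda_l^{-2}$, $\sum_l(1/b_{\lceil l/2\rceil}-1/\lambda_l)$ and $\sum_{J_0<j\le m}1/b_j$ are bounded. In that case $\log P=2(1-2\kappa)S_n+O(1)$.

Choose a unit vector $\pi_0\in\mathcal V$ with $\int u^{\kappa-1}\pi_0\ge cP$. Define
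$$\pi=\pi_0-(1+\lambda_1)u^{\lambda_1}\int_0^1\pi_0,\qquad\varphi(u)=\frac{\epsilon}{u\sqrt n}\int_0^u\pi .$$
Then $\varphi\in\mathcal V$, $\varphi(1)=0$ and $\|(u\varphi)'\|_2\le C\epsilon n^{-1/2}$. Integration by parts gives
$$\int_0^1u^{\kappa-1}\varphi\,du=\frac{\epsilon}{(1-\kappa)\sqrt n}\int_0^1u^{\kappa-1}\pi\,du\ge\epsilon n^{-1/2}(cP-C).$$
For a power weight, $\int u^{-\gamma}\varphi\,d\nu$ differs from a fixed positive multiple of this integral by $O(\|\varphi\|_2)=O(\epsilon n^{-1/2})$. Since $P\to\infty$, the separation has the required size.

Let $\varphi_1$ be the sum of the terms of $\varphi$ with even $l$, and let $-\varphi_0$ be the sum of those with odd $l$. Then $\varphi=\varphi_1-\varphi_0$ and $\varphi_0(1)=\varphi_1(1)$. In each function the $j$th exponent is at least $b_j$.

It remains to bound the coefficients. Apply (5.11) with $w=\lambda_l$ and with $u^{\lambda_l}$ omitted from $\mathcal V$. The absolute value of the coefficient of $u^{\lambda_l}$ in $\pi$ is then at most
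$$C\sqrt{1+2\lambda_l}\prod_{j\ne l}\frac{\lambda_j+\lambda_l+1}{|\lambda_j-\lambda_l|}\le C\sqrt{\log n}\,(1+1/b_1)^{2J_0}\prod_{s\ge1}\coth^2\frac s{2J_0}\le C^{J_0}\sqrt{\log n}.$$
The last step uses $\int_0^\infty\log\coth x\,dx<\infty$. Choose $c_0$ so that $C^{J_0}\le n^{1/4}$. There are $O(\log n)$ exponents, each of size $O(\log n)$. Hence the absolute coefficient sums of $\varphi_0$ and $\varphi_1$ tend to zero, and so does (5.10). Thus $F_0,F_1\in\mathcal F_b$ for large $n$, and the lower bound follows. ∎

## References

Bickel, P.J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Borwein, P., Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities.* Springer, New York.

Brahimi, B., Meraghni, D., Necir, A., Yahia, D. (2013). A bias-reduced estimator for the mean of a heavy-tailed distribution with an infinite second moment. *Journal of Statistical Planning and Inference* 143, 1064–1081. arXiv:1201.1578.

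Csörgő, M., Csörgő, S., Horváth, L., Mason, D.M. (1986). Weighted empirical and quantile processes. *Annals of Probability* 14, 31–85.

Csörgő, S., Horváth, L., Mason, D.M. (1986). What portion of the sample makes a partial sum asymptotically stable or normal? *Probability Theory and Related Fields* 72, 1–16.

de Haan, L., Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer, New York.

Deme, E.H., Girard, S., Guillou, A. (2013). Reduced-bias estimator of the proportional hazard premium for heavy-tailed distributions. *Insurance: Mathematics and Economics* 52, 550–559.

Hall, P., Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics* 12, 1079–1084.

López Ríos, P., Conduit, G.J. (2019). A tail-regression estimator for heavy-tailed distributions of known tail indices and its application to continuum quantum Monte Carlo data. arXiv:1903.07684.

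Necir, A., Zitikis, R. (2011). Coupled risk measures and their empirical estimation when losses follow heavy-tailed distributions. arXiv:1105.6031.

Peng, L. (2001). Estimating the mean of a heavy tailed distribution. *Statistics and Probability Letters* 52, 255–264.

Sasaki, Y., Ura, T. (2022). Estimation and inference for moments of ratios with robustness against large trimming bias. *Econometric Theory* 38, 66–112. arXiv:1709.00981.

Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. *Journal of Mathematics and Physics* 34, 1–42.

Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
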